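# Automata Embeddings with Optimal Distortion from Local Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Automata-conditioned reinforcement learning (RL) gives a policy its task through a pretrained embedding of an automaton. Yalcinkaya et al. (2025) argued that a global optimum of a bisimulation objective separates distinct tasks. Their argument needs the embedding to reproduce the bisimulation metric exactly, which we show is impossible in general. We remove both global optimality and exact reproduction. First, every local equilibrium of their objective already separates distinct tasks, although the separation can be arbitrarily small. We then give an objective for which every point without substantial negative curvature has worst-case distortion within a factor $1+\varepsilon$ of the best that its features allow in any dimension. For automata with $n$ states and $\sigma$ symbols, dimension $O(\varepsilon^{-2}n\sigma\log n)$ suffices, and explicit features of polynomial size give distortion $O(1/(1-\gamma))$. We prove that this distortion is optimal for large $n$, and that the dimension is optimal for fixed $\gamma$ and $\varepsilon$.

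## 1. Introduction

A goal-conditioned policy receives its task at runtime. When the task has temporal structure, a Deterministic Finite Automaton (DFA) describes it unambiguously and records how much of it remains. Yalcinkaya et al. (2024) showed that such policies can be trained on frozen, pretrained DFA embeddings. The policy can then use only the information that the encoder preserves.

Yalcinkaya et al. (2025) train the encoder so that distances between normalized embeddings imitate a bisimulation metric. Their main theorem states that a global maximizer of this objective permits optimal control in every environment. The same separation property supports their multi-agent extension (Yalcinkaya et al., 2026).

This leaves three gaps. Training is nonconvex, so it need not reach a global optimum. The proof equates the learned distance with the bisimulation metric, which is generally not Euclidean. Finally, distinct embeddings may be so close that a small error confuses them. Any lookup table separates tasks, so the substantive question is whether training preserves their distances.

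**Contributions.** Section 3 shows that the distortion of an encoder controls its robustness in all environments at once. Theorem 1 proves correctness of the existing objective at every local equilibrium, and Proposition 1 shows that even its global optima can have unbounded distortion. Our main result, Theorem 2, gives an objective for which all approximate second-order local optima have nearly optimal distortion. Theorem 3 supplies matching lower bounds.

**Related Work.** Bisimulation metrics and their value bounds are due to Ferns et al. (2004), and Castro (2020) treats deterministic systems. Kemertas and Aumentado-Armstrong (2021) study the collapse of learned embeddings. Castro et al. (2023) prove that low-dimensional embeddings exist for a different, policy-dependent distance. Roh et al. (2026) address the mismatch with Euclidean geometry by learning the latent distance.

An embedding of nearly optimal distortion can be computed by semidefinite programming (Linial et al., 1995) followed by random projection (Johnson and Lindenstrauss, 1984). What we add is that every local optimum of a direct training loss is such an embedding. The closest result we know is by Tsikouras et al. (2024). For Euclidean data, they show that maximum distortion has bad local minima over matrices. They then obtain the Johnson–Lindenstrauss guarantee by optimizing over Gaussian samplers from a prescribed initialization. Theorem 2 works directly with matrices, covers every initialization, and holds for every finite metric. Criscitiello (2026) and Yan and Zhao (2026) prove that squared stress has no spurious local minima, assuming exactly Euclidean data and an embedding dimension larger than that of the data.

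Our proofs borrow several ideas. Theorem 1 adapts an argument of de Leeuw (1984) for multidimensional scaling to bootstrapped targets. Averaging a Hessian over Gaussian projections of an optimal solution appears in Mei et al. (2017) for MaxCut-type programs. Superharmonicity is a standard tool for separating minimal-energy points (Kuijlaars et al., 2007), and moments of distortion are studied by Bartal et al. (2019). The Fourier inequality used for Theorem 3 is a version of the metric cotype inequality of Mendel and Naor (2008).

## 2. Background

**Notation.** Norms are Euclidean unless marked otherwise. We fix a discount factor $\gamma\in(0,1)$ and an alphabet $\Sigma$ of size $\sigma\ge2$, and write $H=1/(1-\gamma)$.

### 2.1 Markov Decision Processes

An environment is a finite Markov Decision Process (MDP) $\mathcal M$ with state set $S$ and discount $\gamma$, together with a labeling $L:S\to\Sigma$. All rewards come from the task.

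### 2.2 Deterministic Finite Automata

**Definition 1 (Plan DFA).** A plan DFA $A$ has accepting, rejecting and undecided states, and states of the first two kinds are sinks. Its output $o_A(w)$ is $1$, $-1$ or $0$, respectively, according to the state reached on the word $w$.

Two DFAs are bisimilar exactly when their outputs agree on all words. We identify each DFA with its minimization, so that bisimilar DFAs are equal. The one-state accepting and rejecting DFAs are $\top$ and $\bot$. For $A\ne B$, let $\ell(A,B)$ be the length of a shortest word on which their outputs differ. If both have at most $n$ states, partition refinement on their disjoint union gives $\ell(A,B)\le2n$.

## 3. DFA-Conditioned Reinforcement Learning

We use the model of Yalcinkaya et al. (2025). Let $T(A,a)$ be the DFA obtained by advancing the initial state of $A$ along the symbol $a$, and let $R(A,a)=o_A(a)$.

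**Definition 2 (DFA Space).** A DFA space $D$ is a set of plan DFAs with at most $n$ states that contains $\top,\bot$ and is closed under $T$. Its *tasks* are the elements of $X=D\setminus\{\top,\bot\}$.

We assume $N=|X|\ge2$. Counting transition tables gives $N\le3^nn^{n\sigma}\le n^{2n\sigma}$.

At time $t$ the agent is at $(s_t,A_t)$. It acts, the environment moves to $s_{t+1}$, and the agent receives $R(A_t,L(s_{t+1}))$. The task becomes $A_{t+1}=T(A_t,L(s_{t+1}))$. Episodes stop at $\top$ or $\bot$, so a policy needs embeddings only for $X$. We write $Q^*$ and $V^*$ for the optimal discounted value functions.

### 3.1 Distortion and Robust Control

The bisimulation metric $d^*$ is the unique solution of
$$d^*(A,B)=\max_{a\in\Sigma}\big\{|R(A,a)-R(B,a)|+\gamma\, d^*(T(A,a),T(B,a))\big\}.$$
We use the normalization $d=(1-\gamma)d^*$. Each distance is the value of an MDP on at most $n^2$ pairs of DFA states, so it can be computed in polynomial time.

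**Lemma 1.** *For distinct $A,B\in X$,*
$$d(A,B)=\sup_{\mathcal M,L,s,a}|Q^*(s,A,a)-Q^*(s,B,a)|,$$
*and*
$$\gamma^{\ell(A,B)-1}/H\le d(A,B)\le2\gamma^{\ell(A,B)-1}.\tag{1}$$

All proofs are in the appendix.

**Definition 3 (Distortion).** The distortion $\operatorname{dist}(\phi)$ of $\phi:X\to\mathbb R^k$ is the ratio of the largest to the smallest value of $\|\phi(A)-\phi(B)\|/d(A,B)$ over $A\ne B$. It is infinite if $\phi$ is not injective. Its infimum over all $k$ and $\phi$ is $c_2(X)$.

**Lemma 2.** *Let $\phi$ have distortion at most $C$, scaled so that*
$$d(A,B)/C\le\|\phi(A)-\phi(B)\|\le d(A,B).$$
*In every environment, $Q^*$ is $C$-Lipschitz as a function of the embedding. Moreover, there is a policy with inputs $(s_t,z_t)$ that loses at most $4CH\xi$ in expected return whenever $\|z_t-\phi(A_t)\|\le\xi$ for all $t$. The errors may depend arbitrarily on the history. The policy is exactly optimal if $\xi<\gamma^{2n-1}/(2CH)$.*

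By Lemma 1, the distortion of an encoder scaled in this way is also the smallest Lipschitz constant that works for all environments.

## 4. Learning Automata Embeddings with Optimal Distortion

The first problem below is the one posed by Yalcinkaya et al. (2025). The second strengthens it.

**Problem 1.** Learn $\phi$ so that, in every environment, the optimal policies that see $(s,\phi(A))$ are exactly the optimal policies that see $(s,A)$.

**Problem 2.** Learn a low-dimensional $\phi$ whose distortion is nearly as small as possible.

If $\phi$ is injective on $X$, every policy factors through it. Thus finite distortion already solves Problem 1.

**Assumption 1.** The encoder has a linear last layer: $\phi_W(A)=Wh(A)$, where $W\in\mathbb R^{k\times m}$. The feature map $h:D\to\mathbb R^m$ is injective on $X$ and has a coordinate equal to $1$.

The features may be the output of a trained network. Our hypotheses concern perturbations of $W$ only, so a local optimum over all network parameters satisfies them. Let $c(h)$ be the infimum of $\operatorname{dist}(Uh)$ over matrices $U$ with any number of rows. Appending coordinates to $h$ cannot increase $c(h)$.

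**Lemma 3.** *Every DFA space has $c_2(X)\le2H$. If the vectors $h(A)$, $A\in X$, are affinely independent, then $c(h)=c_2(X)$. There is also an explicit $h$, with dimension and evaluation time polynomial in $n$ and $\sigma$, for which $c(h)\le3H$.*

Appending these explicit features and a constant to any network therefore enforces Assumption 1 and $c(h)\le3H$.

### 4.1 Local Equilibria of the Bisimulation Objective

For an encoder that vanishes nowhere on $D$, put $\hat\phi_W=\phi_W/\|\phi_W\|$ and define
$$\rho_W(A,B)=\|\hat\phi_W(A)-\hat\phi_W(B)\|,$$
$$y_W(A,B,a)=|R(A,a)-R(B,a)|+\gamma\rho_W(T(A,a),T(B,a)).$$
Let $\nu$ be the distribution of training triples $(A,B,a)$. With $\nu$ and the targets frozen at $W$, the loss of Yalcinkaya et al. (2025) has the form
$$\mathcal J_W(W')=\mathbb E_\nu\big(\rho_{W'}(A,B)-y_W(A,B,a)\big)^2+\Psi(W').\tag{2}$$
We allow any $\Psi$ that is differentiable at $W$. This includes their clipped policy term for a differentiable policy network, since clipping is inactive at the current parameters. We call $W$ a *local equilibrium* if it is a local minimizer of $\mathcal J_W$.

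**Theorem 1.** *Let $k\ge2$ and let $W$ be a local equilibrium. Suppose that, for all distinct $A,B\in X$, $\nu$ gives positive mass to $(A,B,a)$ for some $a$ maximizing $y_W(A,B,\cdot)$. Then $\hat\phi_W$ is injective on $X$, and $\phi_W$ solves Problem 1.*

When all pairs of tasks are sampled, the condition on $\nu$ holds for the greedy symbol policy and for every policy of full support.

Theorem 1 does not use the identity $\rho_W=d^*$ on which the earlier proof rests. With the rewards as defined, that identity cannot hold, because $d^*(\top,\bot)=2H$ exceeds the diameter of the unit sphere. Theorem 3 will show that rescaling or dropping the normalization does not repair it.

The separation in Theorem 1 can be arbitrarily weak.

**Proposition 1.** *There is a DFA space with three tasks and $c_2(X)=1$ with the following property. Sample tasks independently with probabilities $1-2\alpha,\alpha,\alpha$, choose symbols greedily, and take $\Psi=0$. In any dimension, an embedding that globally minimizes its own frozen loss among all unit-vector embeddings has distortion $\Omega(\alpha^{-1/4})$ as $\alpha\to0$.*

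### 4.2 An Objective without Bad Local Optima

Let $\mu$ be a distribution on unordered pairs of distinct tasks, with smallest mass $\mu_0>0$. For a pair $e=\{A,B\}$, put
$$v_e=\frac{h(A)-h(B)}{d(A,B)},\qquad r_e=\|Wv_e\|.$$
Thus $r_e$ is the factor by which $\phi_W$ stretches the pair. For $p\ge2$, we minimize
$$\mathcal L(W)=\frac1p\ln\mathbb E_\mu r_e^{\,p}+\frac1p\ln\mathbb E_\mu r_e^{-p}.\tag{3}$$

**Definition 4 (Stability).** For $\eta\ge0$, a matrix $W$ is *$\eta$-stable* if $\mathcal L(W)$ is finite and, for all $V\in\mathbb R^{k\times m}$,
$$\nabla^2\mathcal L(W)[V,V]\ge-\eta\|V\|_W^2,\qquad\text{where }\|V\|_W^2=\mathbb E_\mu\frac{\|Vv_e\|^2}{\|Wv_e\|^2}.$$

Every local minimizer with finite loss is $0$-stable. The definition places no condition on the gradient.

**Theorem 2 (Main Theorem).** *Let $c=c(h)$ and $p\ge2$, and suppose $k(1-\eta c^2)>p+2$. For every $\eta$-stable $W$, the encoder $\phi_W$ solves Problem 1 and*
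$$\operatorname{dist}(\phi_W)\le c\,\mu_0^{-2/p}\sqrt{\frac{k+p-2}{k(1-\eta c^2)-p-2}}.\tag{4}$$
*In particular, let $\varepsilon\in(0,1]$ and $\Lambda\ge\max\{1,\ln(1/\mu_0)\}$. If*
$$p=8\Lambda/\varepsilon,\qquad k\ge80\Lambda/\varepsilon^2,\qquad\eta\le\varepsilon/(8c^2),$$
*then every $\eta$-stable $W$ satisfies $\operatorname{dist}(\phi_W)\le(1+\varepsilon)\,c(h)$.*

The proof uses the fact that $\|x\|^{-p}$ has negative Laplacian in $\mathbb R^k\setminus\{0\}$ when $p<k-2$. If the distortion is too large, this negative curvature outweighs the positive curvature of the first term of (3).

For uniform $\mu$ we may take $\Lambda=2\ln N$, so any $k\ge320\,\varepsilon^{-2}n\sigma\ln n$ suffices. Lemma 3 then gives two solutions of Problem 2:

- With affinely independent features, every stable encoder is within a factor $1+\varepsilon$ of the best Euclidean embedding of $X$ in any dimension.
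- With the explicit features of polynomial size, every stable encoder has distortion at most $3(1+\varepsilon)H$.

Lemma 2 applies in both cases. In the example of Proposition 1, conditioning the same distribution on distinct pairs gives $\mu_0\ge\alpha/2$. With affinely independent features, every stable point of (3) then has distortion at most $1+\varepsilon$ in dimension $O(\varepsilon^{-2}\log(1/\alpha))$.

Stable points can be reached by local search.

**Proposition 2.** *Let $\eta\in(0,1]$. From any $W_0$ with finite loss, descent along directions of negative curvature reaches an $\eta$-stable point in at most $32(12p)^4\mathcal L(W_0)/(\eta\mu_0)^2$ steps.*

Each step is a generalized eigenvector computation, and $\mathcal L(W_0)\le\ln\operatorname{dist}(\phi_{W_0})$.

## 5. Tightness

**Theorem 3.** *Let $D$ contain all plan DFAs with at most $n$ states.*

1. *The optimal distortion satisfies $\min\{H,\sqrt n\}/28\le c_2(X)\le2H$.*
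2. *If $n\ge20$, every encoder into $\mathbb R^k$ with distortion at most $C$ has*
$$k\ge\frac{n\sigma\ln(n/10)}{10\ln(2C+1)}.$$

For $n\ge H^2$, the Euclidean distortion of the bisimulation metric is therefore $\Theta(1/(1-\gamma))$. Theorem 2 attains this order at every stable point, using polynomially many parameters. For fixed $\gamma$ and $\varepsilon$, its dimension $O(n\sigma\log n)$ is also optimal up to a constant factor.

## 6. Conclusion

Correct automata embeddings require neither global optimization nor an exact copy of the bisimulation metric. The existing objective separates tasks at every local equilibrium. Objective (3) also gives nearly optimal distortion at every stable point, and hence robust control in every environment.

As in the earlier theorem, these guarantees concern an objective over the whole task space. Our training bound is polynomial in $N$, which can be exponential in $n$. We do not prove a worst-case guarantee for training on a small sample of pairs, and we have not evaluated (3) experimentally.

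## Appendix A. Proofs of Theorems and Lemmas

### Proof of Lemma 1

Unrolling the fixed-point equation gives
$$d(A,B)=(1-\gamma)\sup_{w\in\Sigma^{\mathbb N}}\sum_{t\ge1}\gamma^{t-1}\,|o_A(w_{\le t})-o_B(w_{\le t})|.\tag{5}$$
The output differences are at most $2$ and vanish for $t<\ell(A,B)$. For some $w$, the difference at $t=\ell(A,B)\ge1$ is at least $1$. This proves (1).

Along a fixed word, each output sequence is zero until the DFA decides and constant afterwards. Hence $o_A-o_B$ never takes both signs along that word, and the absolute value in (5) can be moved outside the sum:
$$d(A,B)=\sup_w|g_A(w)-g_B(w)|,\qquad g_A(w)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}o_A(w_{\le t}).$$
If $A$ first accepts or rejects at time $\tau$, then $g_A(w)=\pm\gamma^{\tau-1}$. If it never decides, then $g_A(w)=0$. So $g_A(w)$ is the return of an episode with label sequence $w$.

The current DFA is a function of the initial DFA and the environment history. Therefore $Q^*(s,A,a)$ is the supremum of $\mathbb E\,g_A(L(s_1)L(s_2)\cdots)$ over history-dependent policies in $\mathcal M$ that start at $s$ with action $a$. This class of policies does not depend on $A$, so
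$$|Q^*(s,A,a)-Q^*(s,B,a)|\le d(A,B).$$

Conversely, fix $w$ and take a deterministic one-action MDP that emits $w_1,\dots,w_t$ and then repeats $w_t$. Its values for $A$ and $B$ are within $2\gamma^t$ of $g_A(w)$ and $g_B(w)$. Let $t\to\infty$ and take the supremum over $w$. ∎

### Proof of Lemma 2

The Lipschitz bound follows from Lemma 1. Given $z_t$, choose $B_t\in X$ with nearest embedding and take an action $a_t$ maximizing $Q^*(s_t,B_t,\cdot)$. Then $\|\phi(A_t)-\phi(B_t)\|\le2\xi$, so $d(A_t,B_t)\le2C\xi$. Applying Lemma 1 twice gives
$$V^*(s_t,A_t)-Q^*(s_t,A_t,a_t)\le4C\xi.$$
By telescoping the Bellman equation, the loss in expected return is the expected discounted sum of these gaps. It is thus at most $4CH\xi$.

If $2C\xi<\gamma^{2n-1}/H$, then (1) forces $B_t=A_t$, and every gap is zero. ∎

### Proof of Lemma 3

If the features are affinely independent, every map on $X$ equals $Uh$ up to a translation. Hence $c(h)=c_2(X)$.

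Put $\lambda_j=\gamma^{2j-2}-\gamma^{2j}$ for $1\le j<2n$, and $\lambda_{2n}=\gamma^{4n-2}$. Then $\sum_{j=\ell}^{2n}\lambda_j=\gamma^{2\ell-2}$. Call two tasks *$j$-equivalent* if their outputs agree on all words of length at most $j$.

Suppose $f_j$ is constant on $j$-equivalence classes, and squared distances between different classes lie in $[1,\beta]$. Then $h=\bigoplus_{j=1}^{2n}\sqrt{\lambda_j}\,f_j$ satisfies
$$\gamma^{\ell(A,B)-1}\le\|h(A)-h(B)\|\le\sqrt\beta\,\gamma^{\ell(A,B)-1}.$$
By (1), its distortion is at most $2\sqrt\beta H$. Indicator vectors of the classes, divided by $\sqrt2$, give $\beta=1$. This is the usual Euclidean embedding of an ultrametric, and it proves $c_2(X)\le2H$.

For features of polynomial size, unroll $A$ for $j$ steps and send longer words to a sink with output $0$. Minimize this machine with outputs, and number its states in breadth-first order. Encode its table as a bit string of a fixed length $b=\operatorname{poly}(n,\sigma)$. Two tasks get the same string exactly when they are $j$-equivalent.

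Now apply a Reed–Solomon code. Choose a prime $q\in[2b,4b]$ and read the string as the coefficients of a polynomial of degree less than $b$ over $\mathbb F_q$. Let $f_j(A)\in\mathbb R^{q^2}$ be the indicator of its graph, divided by $\sqrt q$. Distinct polynomials agree at fewer than $q/2$ points, so squared distances lie in $[1,2]$. The distortion is at most $2\sqrt2H\le3H$. ∎

### Proof of Theorem 1

Suppose $\rho_W(A,B)=0$ for some distinct $A,B\in X$, and choose such a pair with $\ell(A,B)$ minimal. Let $a$ be the first symbol of a shortest distinguishing word.

If $\ell(A,B)=1$, the rewards on $a$ differ. Otherwise $T(A,a)$ and $T(B,a)$ are distinct and have the same output on the empty word, so both belong to $X$. Their distinguishing length is smaller, and minimality makes their $\rho_W$-distance positive. In both cases $y_W(A,B,a)>0$. By hypothesis, $\nu$ therefore charges a triple $(A,B,a')$ with positive target.

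The vectors $h(A)$ and $h(B)$ are distinct and share a coordinate equal to $1$, so they are linearly independent. Since $k\ge2$, there is a matrix $V$ with $Vh(A)=0$ and with $Vh(B)$ nonzero and orthogonal to $Wh(B)$. Then
$$\rho_{W+tV}(A,B)=\kappa|t|+o(|t|),\qquad\kappa=\frac{\|Vh(B)\|}{\|Wh(B)\|}>0.$$

Let $f(t)=\mathcal J_W(W+tV)$. Expand each square as $\rho^2-2y\rho+y^2$, and consider the contributions to $f(t)+f(-t)-2f(0)$.

- The term $\Psi$, all terms $\rho^2$, and the terms $-2y\rho$ with $\rho_W>0$ are differentiable at $0$. They contribute $o(|t|)$.
- Every term $-2y\rho$ with $\rho_W=0$ contributes a nonpositive amount.
- Among the latter, the chosen triple contributes $-4\nu(A,B,a')\,y_W(A,B,a')\,\kappa|t|+o(|t|)$.

Thus $f(t)+f(-t)<2f(0)$ for all small $t\ne0$, contradicting local minimality. ∎

### Proof of Proposition 1

Let $\Sigma=\{0,1\}$. Task $A$ accepts after any one symbol. For $i\in\{0,1\}$, task $B_i$ rejects if the first symbol is $i$ and accepts otherwise. Episodes last one step. All three distances $d$ equal $2$, so $c_2(X)=1$.

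Give $A$ probability $1-2\alpha$, where $\alpha\le1/4$. Every pair of distinct tasks has the same greedy target $y=2+\gamma\rho(\top,\bot)\in[2,4]$. With $\rho_i=\rho(A,B_i)$, the frozen loss is
$$2\alpha(1-2\alpha)\sum_{i=0}^1(y-\rho_i)^2+2\alpha^2\big(y-\rho(B_0,B_1)\big)^2.$$
Compare a minimizer with the embedding that puts both $B_i$ at $-\hat\phi(A)$. Since $\rho_i\le2\le y$,
$$\sum_i(2-\rho_i)^2\le\sum_i\big[(y-\rho_i)^2-(y-2)^2\big]\le\frac{\alpha y^2}{1-2\alpha}\le32\alpha.$$
Consequently $\|\hat\phi(B_i)+\hat\phi(A)\|^2=4-\rho_i^2\le4\sqrt{32\alpha}$. The triangle inequality gives $\rho(B_0,B_1)\le10\alpha^{1/4}$, whereas $\rho_0\ge2-6\sqrt\alpha$. ∎

### Proof of Theorem 2

Finite loss means that every $r_e$ is positive. So $\phi_W$ is injective on $X$ and solves Problem 1.

Write $F_s=\mathbb E_\mu r_e^s$. Both the loss and stability are invariant under rescaling $W$, so assume $F_p=1$. Put $Z=F_{-p}^{2/p}$. Since $p\ge2$, Jensen's inequality gives
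$$F_{p-2}\le1,\qquad F_{-2}\le Z,\qquad F_{-p-2}\ge F_{-p}^{(p+2)/p}=ZF_{-p}.\tag{6}$$

*A random direction.* Fix $c'>c$. Choose a matrix $U$ such that $u_e=\|Uv_e\|\in[1,c']$ for every pair $e$. Let $V=GU$, where $G$ has $k$ rows and independent standard Gaussian entries. Then $Vv_e\sim\mathcal N(0,u_e^2I_k)$, and
$$\mathbb E_G\|V\|_W^2=k\,\mathbb E_\mu[u_e^2r_e^{-2}]\le kc'^2Z.\tag{7}$$

*The average curvature.* On $\mathbb R^k\setminus\{0\}$, the Laplacian of $\|x\|^s$ is $s(s+k-2)\|x\|^{s-2}$. Therefore
$$\mathbb E_G\nabla^2F_s[V,V]=s(s+k-2)\,\mathbb E_\mu[u_e^2r_e^{s-2}].$$
Every positive smooth function $F$ of one variable satisfies $(\ln F)''\le F''/F$. Applying this along $W+tV$ with $s=p$ and $s=-p$ gives
$$\mathbb E_G\nabla^2\mathcal L[V,V]\le(k+p-2)\frac{\mathbb E_\mu[u_e^2r_e^{p-2}]}{F_p}-(k-p-2)\frac{\mathbb E_\mu[u_e^2r_e^{-p-2}]}{F_{-p}}.$$
We have $k-p-2>0$. Use $u_e\le c'$ in the first term, $u_e\ge1$ in the second, and then (6):
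$$\mathbb E_G\nabla^2\mathcal L[V,V]\le(k+p-2)c'^2-(k-p-2)Z.\tag{8}$$

*Using stability.* By Definition 4 and (7), the left side of (8) is at least $-\eta kc'^2Z$. Letting $c'\downarrow c$ and rearranging yields
$$Z\le c^2\,\frac{k+p-2}{k(1-\eta c^2)-p-2}.$$

*From moments to all pairs.* For every $e$, we have $\mu_0r_e^p\le1$ and $\mu_0r_e^{-p}\le Z^{p/2}$. Hence
$$\frac{\max_er_e}{\min_er_e}\le\mu_0^{-2/p}\sqrt Z,$$
which proves (4).

*The stated parameters.* They give $p\ge8$, $p\le\varepsilon k/10$ and $p+2\le\varepsilon k/8$. The fraction under the root in (4) thus has positive denominator and is at most $(1+\varepsilon/10)/(1-\varepsilon/4)$. Also $\mu_0^{-2/p}\le e^{\varepsilon/4}$. Therefore
$$\ln\frac{\operatorname{dist}(\phi_W)}{c}\le\frac\varepsilon4+\frac\varepsilon{20}+\frac\varepsilon6<\frac\varepsilon2\le\ln(1+\varepsilon).\qquad∎$$

### Proof of Proposition 2

If $W$ is not $\eta$-stable, there is a $V$ with $\|V\|_W=1$ and $\nabla^2\mathcal L[V,V]<-\eta$. The normalization is possible because directions with $\|V\|_W=0$ leave the loss unchanged. For every pair, $\|Vv_e\|\le\mu_0^{-1/2}r_e$.

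Set $\delta=\sqrt{\mu_0}/(12p)$. For complex $t$, define
$$q_e(t)=1+2t\,\frac{\langle Wv_e,Vv_e\rangle}{r_e^2}+t^2\,\frac{\|Vv_e\|^2}{r_e^2}.$$
For real $t$ this equals $\|(W+tV)v_e\|^2/r_e^2$. On the disc $|t|\le\delta$ we have $|q_e-1|\le1/(4p)$. It follows that $|\log q_e|\le2/(7p)$ and
$$|q_e^{\pm p/2}-1|\le e^{1/7}-1<1/6.$$

The ratio $F_{\pm p}(W+tV)/F_{\pm p}(W)$ is a convex combination of the $q_e(t)^{\pm p/2}$, with weights independent of $t$. So $\psi(t)=\mathcal L(W+tV)-\mathcal L(W)$ extends holomorphically to the disc, with $|\psi|\le2/(5p)\le1$. Cauchy's estimate bounds its $j$th Taylor coefficient by $\delta^{-j}$. For real $0<t\le\delta/2$, this gives
$$\tfrac12\big(\psi(t)+\psi(-t)\big)\le-\tfrac12\eta t^2+2(t/\delta)^4.$$

Take $t=\delta^2\sqrt{\eta/8}$. One of $W\pm tV$ then lowers the loss by at least $\eta^2\delta^4/32$. By Cauchy–Schwarz, $\mathcal L\ge0$, and the bound on the number of steps follows. ∎

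### Proof of Theorem 3

When a construction reads a *bit*, one fixed symbol counts as $0$ and all other symbols count as $1$.

**Part 1.** The upper bound is in Lemma 3. Put $s=\min\{H,\sqrt n\}$. We may assume $s\ge2$, since distortion is at least $1$. Let $M=\lfloor s/2\rfloor\ge s/4$, and let $K=2^j$ lie in $(n/4,n/2]$. Then
$$j\ge1,\qquad M^2\le K,\qquad K+M\le n,\qquad\gamma^M\ge1-M/H\ge1/2.$$

*A grid of tasks.* For $x\in\{0,\dots,M\}^K$, the task $A_x$ reads $j$ bits that select an index $i$. It then accepts after exactly $x_i$ further symbols. This needs $K-1$ tree states and a shared countdown of $M+1$ states, so $A_x\in X$. Its return is $\gamma^{j-1+x_i}$. With $\kappa=(1-\gamma)\gamma^{j-1}$, the proof of Lemma 1 gives
$$\tfrac\kappa2\|x-y\|_\infty\le d(A_x,A_y)\le\kappa\|x-y\|_\infty.\tag{9}$$

*A Fourier inequality.* Let $f$ map $\mathbb Z_{2M}^K$ to a Euclidean space, and let $\mathbf e_i$ be the $i$th unit vector. For independent uniform $x\in\mathbb Z_{2M}^K$ and $\zeta\in\{0,1\}^K$, we claim that
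$$\sum_{i=1}^K\mathbb E\|f(x+M\mathbf e_i)-f(x)\|^2\le4K\,\mathbb E\|f(x+\zeta)-f(x)\|^2.\tag{10}$$
By Parseval's identity, it suffices to compare the multipliers at each frequency $\omega\in\mathbb Z_{2M}^K$. Suppose $\omega$ has $t$ odd coordinates. The left side has multiplier $4t$. The expectation on the right has multiplier
$$2-2\operatorname{Re}\prod_{i=1}^K\frac{1+e^{\pi\sqrt{-1}\,\omega_i/M}}2\ \ge\ 2\Big(1-\cos^t\frac{\pi}{2M}\Big)\ \ge\ 2\big(1-e^{-t/M^2}\big)\ \ge\ \frac{2t}{t+M^2}\ \ge\ \frac tK.$$
We used $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, the inequality $1-e^{-y}\ge y/(1+y)$, and $t,M^2\le K$. This proves (10).

*Applying the inequality.* Scale an encoder of distortion $C$ so that its distances lie between $d$ and $Cd$. Let $|x_i|\in\{0,\dots,M\}$ be the cyclic distance from $x_i$ to $0$, and set $f(x)=\phi(A_{(|x_1|,\dots,|x_K|)})$. By (9), the right side of (10) is at most $4KC^2\kappa^2$.

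For the left side, note that $|x_i+M|=M-|x_i|$. Also $\mathbb E(M-2|x_i|)^2\ge M^2/3$, because this expectation is the trapezoidal approximation to the mean of the convex function $(M-2y)^2$ on $[0,M]$. By (9), the left side is at least $K\kappa^2M^2/12$. Hence $C\ge M/\sqrt{48}\ge s/28$.

**Part 2.** Let $b=2^j$ lie in $(n/10,n/5]$. For each table $x:\{0,1\}^j\times\Sigma\to\{0,1\}^j$, define a task $B_x$. It reads $j$ bits $u$, one symbol $a$, and $j$ further bits. At time exactly $2j+1$, it accepts if the last $j$ bits spell $x(u,a)$ and rejects otherwise.

The task can be built from:

- a tree of $2b-1$ states for reading $u$;
- $2b-2$ states for the nonempty suffixes still to be matched;
- $j-1$ countdown states for delayed rejection;
- two sinks.

The total is $4b+j-2\le5b\le n$, so $B_x\in X$.

Distinct tables give opposite decisions on some word, and all decisions occur at time $2j+1$. The $b^{b\sigma}$ tasks $B_x$ are therefore pairwise at distance $2\gamma^{2j}$. After scaling, their embeddings have pairwise distances in $[1,C]$. The open balls of radius $1/2$ around them are disjoint and lie in a ball of radius $C+1/2$. Comparing volumes gives $b^{b\sigma}\le(2C+1)^k$, and $b>n/10$ finishes the proof. ∎
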